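# In High Dimension, Every Hyperplane Hash Has Exponent Ω(1/c)

Claude

*Autonomous unpublished manuscript*

## Abstract

Locality-sensitive hashing (LSH) with independent random hyperplanes solves $c$-approximate near neighbor search with exponent about $1/c$, whereas the best data-independent LSH has exponent $1/c^2$. Super-Bit LSH shows that correlating the hyperplanes gives better codes, which raises the question of whether some correlation closes this gap. We prove that none does. Let the hash key record the side of a point with respect to any number of hyperplanes, drawn from any data-independent joint distribution. If the dimension is at least a constant times $\log(2/p_2)$, where $p_2$ bounds the collision probability of far points, then the exponent is $\Omega(1/c)$. This holds for Euclidean distance with affine hyperplanes, and for angular distance with hyperplanes through the origin when the far angle is bounded away from $\pi/2$ from below. The order $1/c$ is tight. The proof rests on a dimension-free geometric theorem: an arrangement that a short Gaussian segment often misses must have a large cell.

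## 1 Introduction

A random hash function $h$ is **$(r,cr,p_1,p_2)$-sensitive** if points at distance at most $r$ collide with probability at least $p_1$, and points at distance at least $cr$ collide with probability at most $p_2$. Such a function answers approximate near neighbor queries on $n$ points with about $n^\rho$ hash tables [8], where

$$\rho=\frac{\log(1/p_1)}{\log(1/p_2)}$$

is its **exponent**. In high-dimensional Euclidean space the optimal data-independent exponent is $1/c^2$ [1, 15].

### 1.1 Hyperplane Hashing and Its Exponent

We call $h$ a **hyperplane hash** if

$$h(x)=\big(sgn\,\ell_1(x),\ sgn\,\ell_2(x),\ \dots\big)$$

for a finite or countable list of nonconstant affine functions $\ell_i$ on $\mathbb R^d$. It is **central** if all the $\ell_i$ are linear. Up to boundaries, its buckets are the cells of a hyperplane arrangement. Sign-random-projection LSH (SRP-LSH) [3] and Gaussian E2LSH [5] are hyperplane hashes. Both use independent projections, and both have exponent of order $1/c$.

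Ji, Li, Yan, Zhang and Tian [9] observed that independence is wasteful. Their Super-Bit LSH orthogonalizes the projection vectors. This lowers the variance of the angle estimate, and it improves retrieval in their experiments. Laarhoven [10] later showed that a full orthogonal frame also lowers the exponent.

Orthogonality is only one choice of dependence. One could use frames, spherical codes, clustered normals, or exponentially many hyperplanes with large offsets. Could any such choice reach $1/c^2$, or even $o(1/c)$?

We show that in high dimension it cannot. With absolute constants $c_0,C_0>0$, every sensitive hyperplane hash satisfies

$$\rho\ \ge\ c_0/c$$

in each of the following settings (Theorem 2):

- Euclidean distance, if $d\ge C_0\log(2/p_2)$.
- Angular distance with far angle $\theta_2<\pi/2$, if the hash is central and $d\cos^2\theta_2\ge C_0\log(2/p_2)$.

Nothing is assumed about the number of hyperplanes or their joint distribution.

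The main step is Theorem 1. Let $x,v$ be independent standard Gaussian vectors, and suppose the segment from $x-\varepsilon v$ to $x+\varepsilon v$ misses an arrangement with probability $p$. Then some cell has measure at least $p^{O(1/\varepsilon)}$ under a Gaussian of constant variance.

To prove this, we condition on a miss and gradually observe $x$. Whenever the conditional mean of $x$ approaches a hyperplane, we make further observations that use up $\Omega(\varepsilon)$ of an entropy budget of $\log(1/p)$. Between these events, a consequence of Royen's Gaussian correlation theorem controls the amount of free space around the conditional mean.

## 2 A Stable Arrangement Has a Large Cell

Throughout this section, fix $0<\varepsilon\le1$ and finitely many affine functions $\ell_1,\dots,\ell_K$ with gradients $w_i\neq0$.

We write $\gamma_\Delta=\mathcal N(0,\Delta)$ and $|w|_\Delta=(w^T\Delta w)^{1/2}$ for positive definite $\Delta$. All constants are absolute, and $C$ and $\alpha>0$ may change from line to line. We often use the entropy inequality

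$$\mathbb E_P f\le KL(P\|Q)+\log\mathbb E_Q e^f. \tag{1}$$

For $b\in[0,\infty)^K$ define

$$B(b)=\{v:|w_i^Tv|\le b_i\text{ for all }i\},\qquad \Phi(b,\Delta)=-\log\gamma_\Delta(B(b)).$$

Let $b(x)=(|\ell_i(x)|)_i$. If $x$ lies in an open cell, that cell contains the interior of $x+B(b(x))$. For independent $x,v\sim\mathcal N(0,I)$,

$$p:=\Pr[h(x+\varepsilon v)=h(x-\varepsilon v)]=\mathbb E\,e^{-\Phi(b(x),\varepsilon^2I)}>0. \tag{2}$$

### 2.1 A Heat Inequality

We need a smooth version of $\Phi$. Fix a smooth, convex, nonincreasing function $\varphi$ with bounded derivatives, which is zero on $[0,\infty)$ and positive elsewhere. Set

$$\Phi_n(b,\Delta)=-\log\mathbb E_{v\sim\gamma_\Delta}\exp\Big(-n\sum_i\big[\varphi(b_i+w_i^Tv)+\varphi(b_i-w_i^Tv)\big]\Big).$$

Then $\Phi_n\uparrow\Phi$. For fixed $n$, the function $\Phi_n$ is smooth, and by Jensen's inequality it is bounded on $\{b\ge0,\ \Delta\preceq I\}$.

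**Lemma 1.** *Both $\Phi$ and $\Phi_n$ are convex and nonincreasing in $b$. If $\Delta'\preceq\Delta$, both satisfy*

$$\Phi(b,\Delta')\le\Phi(b,\Delta)\le\Phi(b,\Delta')+\tfrac12\log\frac{\det\Delta}{\det\Delta'}.$$

*Proof.* The integrands are nondecreasing in $b$ and jointly log-concave in $(b,v)$. Convexity follows because marginals of log-concave functions are log-concave [16].

The same theorem shows that the Gaussian integral of a translate of the integrand is an even log-concave function of the translation. It is therefore largest at zero. Writing $\gamma_\Delta=\gamma_{\Delta'}*\mathcal N(0,\Delta-\Delta')$ gives the first inequality.

The second holds because the density of $\gamma_\Delta$ is at least $(\det\Delta'/\det\Delta)^{1/2}$ times that of $\gamma_{\Delta'}$. $\square$

**Lemma 2.** *(Royen [18]; see also [11]) Let $z,z_\tau$ be jointly Gaussian standard vectors with $\mathbb E[zz_\tau^T]=\tau I$. If $A,A'$ are closed convex sets symmetric about the origin, then $\Pr[z\in A,\ z_\tau\in A']$ is nondecreasing in $\tau\in[0,1]$.*

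This monotonicity is how the Gaussian correlation inequality is proved in [18, 11]. It is established there for finite intersections of symmetric slabs, and the stated form follows by taking limits.

**Lemma 3.** *Let $U,V\ge0$ be smooth convex functions with bounded derivatives, not necessarily even. Under the probability measure proportional to $e^{-U-V}\gamma_I$,*

$$\sum_j Cov(\partial_jU,\partial_jV)\ge0.$$

*Proof.* First let $F,G$ be bounded, even, log-concave functions with bounded derivatives. Applying Lemma 2 to their level sets shows that $\mathbb E[F(z)G(z_\tau)]$ is nondecreasing. Its derivative is $\mathbb E\langle\nabla F(z),\nabla G(z_\tau)\rangle$. Letting $\tau\to1$ gives

$$\int\langle\nabla F,\nabla G\rangle\,d\gamma_I\ge0. \tag{3}$$

Now take independent samples $v,v'$ from the measure in the lemma, and write $v=(m+z)/\sqrt2$ and $v'=(m-z)/\sqrt2$. For fixed $m$, the functions $U_m(z)=U(v)+U(v')$ and $V_m(z)=V(v)+V(v')$ are even and convex. The sum of covariances equals

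$$\tfrac12\mathbb E\langle\nabla U(v)-\nabla U(v'),\nabla V(v)-\nabla V(v')\rangle=\mathbb E\langle\nabla U_m(z),\nabla V_m(z)\rangle.$$

The right side is a positive multiple of $\iint\langle\nabla e^{-U_m},\nabla e^{-V_m}\rangle\,d\gamma_I(z)\,d\gamma_I(m)$, which is nonnegative by (3). $\square$

The next lemma compares two operations: moving a point randomly inside its cell, and widening the Gaussian around it.

**Lemma 4.** *Fix $b$, $\Delta$ and signs $\sigma_i\in\{\pm1\}$. Let $H$ be the Hessian at $y=0$ of $y\mapsto\Phi_n((b_i+\sigma_iw_i^Ty)_i,\Delta)$. Then $H\succeq0$ and*

$$tr(\Delta H)\ \ge\ 2\,\frac{d}{d\lambda}\Phi_n(b,\lambda\Delta)\Big|_{\lambda=1}.$$

*Proof.* Convexity gives $H\succeq0$. After a linear change of variables we may assume $\Delta=I$. Put $U(v)=n\sum_i\varphi(b_i+\sigma_iw_i^Tv)$, $V(v)=U(-v)$, and

$$f(y,y')=-\log\mathbb E_{v\sim\gamma_I}e^{-U(v+y)-V(v+y')}.$$

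The function in the statement is $f(y,-y)$. The function $f(y,y)$ is even, so its gradient vanishes at zero. By the heat equation, its Laplacian at zero is therefore the right side of the claimed inequality.

The Laplacian of $f(y,-y)$ minus that of $f(y,y)$, both at zero, is

$$-4\sum_j\partial_{y_j}\partial_{y'_j}f(0,0)=4\sum_jCov(\partial_jU,\partial_jV).$$

Lemma 3 finishes the proof. $\square$

### 2.2 An Entropy Budget

Let $X$ have the law $\mu_0$ of $x$ conditioned on the collision in (2). Its density with respect to $\gamma_I$ is $e^{-\Phi(b(x),\varepsilon^2I)}/p$.

An **observation** reveals $u^TX+\xi$, where $\xi$ is a fresh standard normal variable. The vector $u$ may depend on earlier observations and on independent coins.

A **state** is a pair $(\mu,\Gamma)$. Here $\mu$ is the current conditional law of $X$, and $\Gamma^{-1}=I+\sum uu^T$, summed over the observations made so far. We also allow continuous observations $dY_t=A_tX\,dt+dB_t$, where $B_t$ is a fresh Brownian motion. These add $\int A_t^TA_t\,dt$ to $\Gamma^{-1}$.

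Write $a$ and $\Sigma$ for the mean and covariance of $\mu$. The **budget** of the state is

$$\Psi=KL\big(\mu\,\|\,\mathcal N(a,\Gamma)\big)+\mathbb E_\mu\Phi(b(X),\varepsilon^2\Gamma)\ \ge 0.$$

For the initial state $(\mu_0,I)$, the formula for the density gives

$$\Psi_0+\tfrac12|a_0|^2=\log(1/p). \tag{4}$$

A **strategy** is a rule for making observations that stops almost surely. We mark its final state with a subscript $+$. Its **cost** $L$, which is random, and its **release** $R$ are

$$L=\log\frac{\det\Gamma}{\det\Gamma_+},\qquad R=\Psi-\mathbb E\Psi_+.$$

Let $P$ be the law of its transcript, and let $Q$ be the law the transcript would have if $X\sim\mathcal N(a,\Gamma)$. Unmarked expectations refer to $X\sim\mu$. Finally, put

$$D=\Phi(b(X),\varepsilon^2\Gamma)-\Phi(b(X),\varepsilon^2\Gamma_+),$$

which is nonnegative by Lemma 1.

**Lemma 5.** *Every strategy satisfies $R\ge KL(P\|Q)+\mathbb ED\ge0$. If $\mathbb EL<\infty$, then*

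$$\mathbb E|a_+-a|^2_{\Gamma^{-1}}\le8R+4\,\mathbb EL.$$

*Proof.* Under the prior $\mathcal N(a,\Gamma)$, the posterior is $\mathcal N(m,\Gamma_+)$ for some function $m$ of the transcript. Given $X$, the transcript has the same law under both priors. The chain rule therefore gives

$$KL(\mu\|\mathcal N(a,\Gamma))=KL(P\|Q)+\mathbb E\,KL(\mu_+\|\mathcal N(m,\Gamma_+)).$$

Recentering the last Gaussian at $a_+$ yields

$$R=KL(P\|Q)+\tfrac12\mathbb E|a_+-m|^2_{\Gamma_+^{-1}}+\mathbb ED. \tag{5}$$

For the second claim, choose coordinates in which $a=0$ and $\Gamma=I$. Under the Gaussian prior, $2^{-d/2}e^{|X|^2/4}$ has mean one. Its conditional mean given the transcript is

$$\det(2I-\Gamma_+)^{-1/2}\exp\Big(\tfrac14m^T(I-\Gamma_+/2)^{-1}m\Big)\ \ge\ e^{|m|^2/4-L/2},$$

where we used $2I-\Gamma_+\preceq\Gamma_+^{-1}$. By (1), $\mathbb E|m|^2\le4KL(P\|Q)+2\mathbb EL$. Combine this with (5), $\Gamma_+\preceq I$, and $|a_+|^2\le2|m|^2+2|a_+-m|^2$. $\square$

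Call a state **good** if

$$\tfrac12\Gamma\prec\Sigma\prec2\Gamma\qquad\text{and}\qquad|\ell_i(a)|>|w_i|_\Gamma\ \text{ for all }i. \tag{6}$$

**Lemma 6.** *From any state that is not good there is a strategy, called a **probe**, with $1+\mathbb EL\le C_1R/\varepsilon$.*

*Proof.* **Case 1: the covariance condition fails.** Choose $u$ with $|u|_\Gamma=1$ and $u^T\Sigma u\notin(1/2,2)$, and observe $u^TX+\xi$. Then $L=\log2$.

The observation has variance $2$ under $Q$. Under $P$ it has variance $2s$, where $s\le3/4$ or $s\ge3/2$. Since $Q$ is Gaussian,

$$R\ge KL(P\|Q)\ge\tfrac12(s-1-\log s)\ge\alpha,$$

which suffices.

**Case 2: $|\ell_i(a)|\le|w_i|_\Gamma$ for some $i$.** Rescale $\ell_i$ so that $|w_i|_\Gamma=1$, and put $Z=\ell_i(X)$. Choose $J\ge1$ with $\eta:=4^{-J}\in(\varepsilon/16,\varepsilon/4]$. Observe

$$Y_j=Z+4^{-j}\xi_j,\qquad j=1,2,\dots,$$

and stop at the first $j$ for which $|Y_j|>2^{-j}$ or $j=J$. Call this index $j_*$.

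We first bound the cost. We have $L=\log(1+\sum_{j\le j_*}16^j)\le3j_*$. Under the Gaussian prior, $Z$ is normal with variance one and mean in $[-1,1]$. Hence $Q(j_*>j)\le Q(|Y_j|\le2^{-j})\le2^{-j}$, so $\mathbb E_Qe^{j_*/2}\le C$. By (1) and Lemma 5,

$$\mathbb EL\le C(1+R). \tag{7}$$

It remains to show that $R\ge\alpha\varepsilon$. Consider the event $A=\{j_*=J,\ |Y_J|\le\eta\}$. It occurs whenever $|Z|\le\eta/2$, $|\xi_J|\le1/2$, and $|\xi_j|\le2^j-1$ for all $j<J$. The infinite product $\prod_j\Pr[|\xi_j|\le2^j-1]$ is positive, so $Q(A)\ge\alpha\varepsilon$.

Next we bound $P(A)$ in terms of $D$. Fix $X$ with $b(X)>0$, and for $v\sim\gamma_{\varepsilon^2\Gamma}$ let

$$g(s)=\Pr[v\in B(b(X))\mid w_i^Tv=\varepsilon s].$$

This function is even and log-concave, and it vanishes for $|s|>|Z|/\varepsilon$. It is therefore a positive mixture of indicators of intervals $[-t,t]$ with $t\le|Z|/\varepsilon$.

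The matrix $\Gamma_+^{-1}-\Gamma^{-1}$ is a multiple of $w_iw_i^T$. So replacing $\Gamma$ by $\Gamma_+$ leaves $g$ unchanged, and it divides the standard deviation of $w_i^Tv$ by more than $2$. For a standard normal $\zeta$,

$$\Pr[|\zeta|\le2t]\ge(1+e^{-2t^2})\Pr[|\zeta|\le t].$$

It follows that

$$D\ge\log(1+e^{-2Z^2/\varepsilon^2})\ge\tfrac12e^{-2Z^2/\varepsilon^2}.$$

On the other hand,

$$\Pr[A\mid X]\le\sqrt e\;\mathbb E_\xi\, e^{-(Z+\eta\xi)^2/(2\eta^2)}=\sqrt{e/2}\;e^{-Z^2/(4\eta^2)}\le4D.$$

Thus $P(A)\le4R$. Applying (1) to $f=-1_A$ gives

$$\tfrac12Q(A)\le KL(P\|Q)+P(A)\le5R.$$

Hence $R\ge\alpha\varepsilon$. Together with (7) and $\varepsilon\le1$, this proves the lemma. $\square$

A **repair** repeats probes until the state is good. Let $N$ count the probes. By Lemma 6, the running value of $\Psi+(\varepsilon/C_1)(N+L)$ is a nonnegative supermartingale. So a repair stops almost surely, and Fatou's lemma gives

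$$\mathbb E(N+L)\le C_1R/\varepsilon. \tag{8}$$

We also need a repair that moves the mean, in each direction, only in proportion to how much it shrinks $\Gamma$.

**Lemma 7.** *From any state with $\Sigma\preceq2\Gamma$ there is a strategy, called a **balanced repair**, that begins with a repair, ends in a good state, and satisfies*

$$\mathbb E(N+L)\le C_2R/\varepsilon,\qquad S:=\mathbb E(a_+-a)(a_+-a)^T\preceq32\,\mathbb E(\Gamma-\Gamma_+).$$

*Proof.* Choose coordinates in which $\Gamma=I$. The strategy runs in rounds, and round $0$ is a repair. Let $S_k$ be the covariance of the change in the conditional mean during round $k$. It is averaged over all histories, so it is a deterministic matrix.

Round $k+1$ goes through an orthonormal eigenbasis of $S_k$. For an eigenvector $e$ with eigenvalue $\lambda$, it makes the **extra observation** $e^TX/\sqrt2+\xi$ with probability $\lambda/4$, using an independent coin. The round ends with a repair.

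The conditional means form a martingale, so $\sum_kS_k\preceq\Sigma\preceq2I$. The coin probabilities are therefore valid, and their sum is finite. Toss all the coins in advance. Almost surely only finitely many extra observations are selected, and we stop after the last round that contains one, or after round $0$ if there are none. Orthogonality of martingale increments gives $S=\sum_kS_k$.

Let $M=\sum ee^T$, summed over the selected eigenvectors. Independence of the coins gives

$$\mathbb EM=S/4,\qquad \mathbb EM^2\preceq S/4+(S/4)^2\preceq3S/8.$$

Since $\Gamma_+^{-1}\succeq I+M/2$, we have

$$I-\Gamma_+\succeq I-(I+M/2)^{-1}\succeq M/2-M^2/4.$$

Taking expectations gives $\mathbb E(I-\Gamma_+)\succeq S/32$.

Each extra observation costs at most $1/2$ and has nonnegative release. The argument for (8) therefore gives

$$\mathbb E(N+L)\le C_1R/\varepsilon+\tfrac18tr\,S<\infty.$$

By Lemma 5, $\tfrac18tr\,S\le R+\tfrac12\mathbb EL$. So we may take $C_2=2(C_1+1)$. $\square$

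### 2.3 Finding the Cell

The following procedure is used only in the analysis.

---

**Algorithm 1** Observing $X$ while keeping the state good

---

**Input:** a good state. Set the clock to $t=0$.

1. Observe $dY_t=\Gamma_t^{-1/2}X\,dt+dB_t$, so that $d\Gamma_t/dt=-\Gamma_t$. Continue until $t=1$ or the state stops being good.
2. If $t=1$, stop. Otherwise perform a balanced repair with the clock paused, and return to step 1.

---

During step 1 the conditional law is an exponential tilt of $\mu_0$ whose linear and quadratic parameters vary continuously. Thus $a_t$ and $\Sigma_t$ are continuous, and the non-strict version of (6) still holds when the step ends.

The standard filtering equation [12] reads $da_t=\Sigma_t\Gamma_t^{-1/2}dW_t$, for a Brownian motion $W_t$. By (6), the covariance rate of $a_t$ satisfies

$$\Sigma_t\Gamma_t^{-1}\Sigma_t\succeq\Gamma_t/4. \tag{9}$$

From now on, put $\kappa=1/100$.

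**Lemma 8.** *Every good state satisfies $\Phi(b(a),\kappa^2\Gamma)\le C\Psi/\varepsilon$.*

*Proof.* Run Algorithm 1 from the given state. Let $N_*$ and $L_*$ be the total number of probes and the total cost of the balanced repairs. Every step has nonnegative release, so Lemma 7 gives

$$\mathbb E(N_*+L_*)\le C_2\Psi/\varepsilon. \tag{10}$$

Each balanced repair contains at least one probe, so the algorithm stops almost surely. Its final budget satisfies $\mathbb E\Psi_{end}\le\Psi$.

Fix $n$, and define

$$\beta_i=|\ell_i(a_t)|+32|w_i|_{\Gamma_t},\qquad s(t)=\tfrac14(1-e^{t-1})+\varepsilon^2e^{t-1},\qquad G=\Phi_n(\beta,s(t)\Gamma_t).$$

Then $s-s'=1/4$, $s(0)\ge1/8$, $s(1)=\varepsilon^2$ and $s\le1$. In particular $G$ is bounded. We follow it through both steps.

*Step 1.* The signs of the $\ell_i(a_t)$ stay constant, so Itô's formula applies. Write $\Delta=s\Gamma_t$ and $\Lambda=\frac{d}{d\lambda}\Phi_n(\beta,\lambda\Delta)|_{\lambda=1}$. The drift of $G$ has three parts.

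- The terms $|w_i|_{\Gamma_t}$ decrease, which contributes a nonnegative amount by Lemma 1.
- Since $d\Delta/dt=-\Delta/(4s)$, the change in $\Delta$ contributes $-\Lambda/(4s)$.
- By (9) and Lemma 4, the motion of $a_t$ contributes at least $tr(\Gamma_tH)/8=tr(\Delta H)/(8s)\ge\Lambda/(4s)$.

Thus $G$ is a submartingale during step 1.

*Step 2.* Condition on the state at the start of a balanced repair, and write $a,\Gamma,\beta$ for its current values. Then $\mathbb Ea_+=a$ and $|\ell_i(a)|\ge|w_i|_\Gamma$. By concavity of the square root and Lemma 7,

$$\mathbb E|\ell_i(a_+)|\le\sqrt{\ell_i(a)^2+w_i^TSw_i}\le|\ell_i(a)|+\frac{w_i^TSw_i}{2|w_i|_\Gamma},$$

$$\mathbb E|w_i|_{\Gamma_+}\le|w_i|_\Gamma-\frac{w_i^T\,\mathbb E(\Gamma-\Gamma_+)\,w_i}{2|w_i|_\Gamma}\le|w_i|_\Gamma-\frac{w_i^TSw_i}{64|w_i|_\Gamma}.$$

Hence $\mathbb E\beta_+\le\beta$ coordinatewise, even though the mean may move to another cell. Lemma 1 now gives

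$$\Phi_n(\beta,s\Gamma)\le\mathbb E\Phi_n(\beta_+,s\Gamma)\le\mathbb E\Phi_n(\beta_+,s\Gamma_+)+\tfrac12\mathbb EL.$$

Combining the two steps by bounded convergence, we obtain

$$G_{start}\le\mathbb EG_{end}+\tfrac12\mathbb EL_*.$$

In the final state $\Sigma\preceq2\Gamma$, so $\mathbb E_\mu|\ell_i(X)|\le|\ell_i(a)|+\sqrt2|w_i|_\Gamma\le\beta_i$. By Lemma 1 and $\Phi_n\le\Phi$, that state satisfies

$$G_{end}\le\mathbb E_\mu\Phi_n(b(X),\varepsilon^2\Gamma)\le\Psi_{end}.$$

With (10), this gives $G_{start}\le C\Psi/\varepsilon$.

Letting $n\to\infty$, we find that the starting state satisfies $\Phi(\beta,\Gamma/8)\le C\Psi/\varepsilon$. This state is good, so $\beta\le33\,b(a)$. Finally, $\Phi(33b,\Delta)=\Phi(b,\Delta/33^2)$ and $\kappa^2<1/(8\cdot33^2)$, which proves the lemma. $\square$

**Theorem 1.** *There is an absolute constant $C_3$ with the following property. Take any finite arrangement of affine hyperplanes in $\mathbb R^d$, any $0<\varepsilon\le1$, and independent $x,v\sim\mathcal N(0,I)$. If $x+\varepsilon v$ and $x-\varepsilon v$ lie in the same cell with probability $p$, then some cell $\mathcal C$ satisfies*

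$$\gamma_{\kappa^2I}(\mathcal C)\ \ge\ p^{\,C_3/\varepsilon},\qquad \kappa=1/100.$$

*If the arrangement is central, the left side is the fraction of the unit sphere lying in $\mathcal C$.*

*Proof.* Put $\delta=\log(1/p)$, and perform one repair from $(\mu_0,I)$. By (4), (8) and Lemma 5,

$$\mathbb E\Psi_+\le\delta,\qquad\mathbb EL\le C\delta/\varepsilon,\qquad\mathbb E|a_+|^2=|a_0|^2+\mathbb E|a_+-a_0|^2\le C\delta/\varepsilon.$$

The final state is good, so $a_+$ lies in an open cell $\mathcal C$. This cell contains the interior of $a_++B(b(a_+))$.

For a symmetric set $B$, averaging the Gaussian density over $a\pm v$ gives $\gamma_{\kappa^2I}(a+B)\ge e^{-|a|^2/(2\kappa^2)}\gamma_{\kappa^2I}(B)$. By Lemmas 1 and 8,

$$-\log\gamma_{\kappa^2I}(\mathcal C)\le\frac{|a_+|^2}{2\kappa^2}+\frac L2+\frac{C\Psi_+}{\varepsilon}.$$

The right side has expectation at most $C_3\delta/\varepsilon$, so some outcome gives the required cell. $\square$

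## 3 The Exponent of Hyperplane Hashing

**Theorem 2.** *There are absolute constants $c_0\in(0,1)$ and $C_0$ with the following property. Let $c>1$ and $0<p_2<1$. Let $h$ be a random hyperplane hash on $\mathbb R^d$ with an arbitrary distribution. Assume one of the following.*

*(a) The hash is $(r,cr,p_1,p_2)$-sensitive for Euclidean distance, and $d\ge C_0\log(2/p_2)$.*

*(b) The hash is central and $(\theta_1,\theta_2,p_1,p_2)$-sensitive for angular distance, where $\theta_2=c\theta_1<\pi/2$ and $d\cos^2\theta_2\ge C_0\log(2/p_2)$.*

*Then $p_1\le p_2^{\,c_0/c}$. Equivalently, $\rho\ge c_0/c$.*

*Proof.* If $p_2>1/2$, concatenate independent copies of $h$ until $p_2\in(1/4,1/2]$. This preserves the class of hashes and the exponent, and it at most triples $\log(2/p_2)$. So we may assume $p_2\le1/2$.

Let $x,v,g,g'$ be independent standard Gaussian vectors. For $z\in\mathbb R^d$, call $z+x\pm\varepsilon v$ the **near pair**, and call $z+\kappa g,\ z+\kappa g'$ the **far pair**.

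Fix $h$ and $z$, and apply Theorem 1 to the translated arrangement. The far pair collides whenever both of its points fall in the large cell, so

$$\Pr[\text{far pair collides}]\ \ge\ \Pr[\text{near pair collides}]^{2C_3/\varepsilon}. \tag{11}$$

Decreasing limits extend (11) to countable arrangements. We may assume $C_3\ge1$. Then Jensen's inequality extends it to random $h$ and $z$.

In each case we choose $z$ and $\varepsilon\ge\kappa/(32c)$ so that two conditions hold:

- (i) The expected distance of the near pair is at most half the near threshold.
- (ii) The far pair is closer than the far threshold with probability at most $p_2/2$.

*Case (a).* Rescale space so that $cr=\kappa\sqrt d/2$. Take $z=0$ and $\varepsilon=\kappa/(8c)$. The expected near distance is at most $2\varepsilon\sqrt d=r/2$. By the chi-square tail bound, the far distance is less than $cr$ with probability at most $e^{-d/4}$. This is at most $p_2/2$ when $C_0$ is large.

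*Case (b).* Take $z\sim\mathcal N(0,\tau^2I)$ with $\tau=(\kappa/8)\cot\theta_2$, and take $\varepsilon=\kappa/(32c)$.

Two isotropic Gaussian vectors with coordinatewise correlation $\cos\psi$ have expected angle exactly $\psi$. Indeed, each fixed central hyperplane separates them with probability $\psi/\pi$, and we can average over a uniformly random hyperplane. For the near pair, $\tan(\psi/2)=\varepsilon/\sqrt{1+\tau^2}$. Since $\sqrt{1+\tau^2}\ge\kappa/(8\theta_2)$, we get $\psi\le\theta_1/2$, which is (i).

The far pair has correlation $\cos\psi'=\tau^2/(\tau^2+\kappa^2)$, so $\cot\psi'\le\tau/\kappa=\tfrac18\cot\theta_2$. After rescaling, write this pair as $y$ and $y\cos\psi'+y'\sin\psi'$, with $y,y'$ independent and standard. Its angle has cotangent

$$\frac{|y|\cot\psi'+\zeta}{|y'_\perp|},$$

where $\zeta$ and $y'_\perp$ are the components of $y'$ along $y$ and orthogonal to $y$. This cotangent is at most $\cot\theta_2$ whenever

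$$|y|\le2\sqrt d,\qquad|y'_\perp|\ge\sqrt d/2,\qquad\zeta\le\tfrac14\sqrt d\cot\theta_2.$$

By Gaussian and chi-square tail bounds, one of these fails with probability at most $3e^{-\alpha d\cos^2\theta_2}$. This gives (ii) when $C_0$ is large.

*Conclusion in both cases.* Let $T$ be the distance of the near pair divided by the near threshold, so that $\mathbb ET\le1/2$. By Markov's inequality, the near pair collides with probability at least $p_1/2$.

We can also split the segment or arc between the two points into $\lceil T\rceil$ equal pieces. Since $\mathbb E\lceil T\rceil\le2$, a union bound shows that the pair collides with probability at least $2p_1-1$.

We have $\max(p_1/2,\,2p_1-1)\ge p_1^4$, using the first term for $p_1\le3/4$ and the second otherwise. By (ii), the far pair collides with probability at most $3p_2/2\le p_2^{1/3}$.

Now (11) gives $p_1^{8C_3/\varepsilon}\le p_2^{1/3}$. This proves the theorem with $c_0=\kappa/(768C_3)$. $\square$

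**Corollary 1.** *In either setting of Theorem 2, the infimum of the exponents of hyperplane hashes that satisfy its dimension condition is $\Theta(1/c)$, once $d$ is sufficiently large.*

*Proof.* The lower bound is Theorem 2. For angular distance, one bit of SRP-LSH has exponent $\log(1-\theta_1/\pi)/\log(1-\theta_2/\pi)$, which is at most $1/c$ by convexity of $-\log(1-t)$.

For Euclidean distance, E2LSH with bucket width $\omega$ has collision probability $\mathbb E(1-s|\zeta|/\omega)_+$ at distance $s$, where $\zeta$ is standard normal [5]. Its exponent tends to $1/c$ as $\omega\to\infty$. Both constructions have $p_2\ge1/2$, so they satisfy the dimension condition. $\square$

Correlating different hash tables does not avoid the bound either.

**Corollary 2.** *Let $n\ge2$. Take at most $W$ hyperplane hashes, fixed in number, with any joint distribution. Suppose every near pair collides in some table with probability at least $1/2$, and every far pair collides in at most $W/n$ tables in expectation. In the Euclidean case, assume $d\ge C_0\log(2n)$. In the angular case, assume central hashes, $\theta_2<\pi/2$ and $d\cos^2\theta_2\ge C_0\log(2n)$. Then*

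$$W\ge\tfrac12\,n^{c_0/(2c)}.$$

Here $W$ bounds both the number of buckets a query opens and the expected number of collisions it has with $n$ far points.

*Proof.* The claim is immediate if $W>\sqrt n$. Otherwise, a uniformly chosen table is sensitive with $p_1=1/(2W)$ and $p_2=n^{-1/2}$. Apply Theorem 2. $\square$

## 4 Relations to Other Hashing Methods

The general lower bounds of Motwani, Naor and Panigrahy [14] and of O'Donnell, Wu and Zhou [15] give $\Omega(1/c^2)$ for Euclidean LSH. Ball carving [1] attains this order, as does cross-polytope LSH on the sphere [2, 19]. Those lower bounds use the Boolean cube, on which coordinate hyperplanes already attain Euclidean exponent $1/c^2$. They therefore cannot separate hyperplane hashes from general ones. To our knowledge, no bound of larger order was known for arbitrarily dependent hyperplanes.

The closest work is Laarhoven's analysis [10] of hypercube LSH, a scheme proposed in [19] that coincides with Super-Bit LSH at $K=d$. That work computes asymptotic collision probabilities for one arrangement, while Theorem 1 applies to all arrangements. Other studies of dependent projections [9, 4, 20] concern the variance of similarity estimates.

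Several ideas in the proof come from elsewhere. Continuous Gaussian observation is Eldan's stochastic localization [6]. Conditioning until an entropy budget runs out is the pinning idea used, for example, by Raghavendra and Tan [17]. Walks that react when they approach a constraint appear in the discrepancy work of Lovett and Meka [13] and of Eldan and Singh [7]. Rotating two independent copies, as in Lemma 3, is a standard device for Gaussian inequalities. The essential external input is Royen's theorem [18].

## 5 Discussion

Some condition on the dimension is necessary. With a full orthogonal frame, two vectors at an obtuse angle never share a code. For fixed $d\ge2$ and $\theta_1$, the exponent of a randomly rotated frame therefore tends to zero as $\theta_2\to\pi/2$. Theorem 2 does not cover far collision probabilities below $2e^{-d/C_0}$, so it does not conflict with the gains found in [10]. Theorem 1 needs no dimension condition.

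It also matters that the key is the whole sign pattern. The cross-polytope hash is a function of the signs of $x_i\pm x_j$ in a rotated basis, so merging the cells of an arrangement can achieve $1/c^2$. Theorem 2 shows that discarding information in this way can improve the exponent by an unbounded factor. The theorem says nothing about hyperplane trees, data-dependent hashing, or retrieval from a Hamming ball around the query.

We have not optimized the constants. The value of $c_0$ given by the proof is small, so the separation from $1/c^2$ takes effect only for large $c$.

## 6 Conclusion and Future Work

Under the dimension conditions of Theorem 2, no dependence among hyperplanes improves the LSH exponent of independent projections by more than a constant factor. This holds however many hyperplanes are used, and it extends to dependence between tables. Two questions remain open: the best constant in front of $1/c$, and the best exponent of a hyperplane hash when $\log(1/p_2)$ is comparable to $d$ or larger.
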